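# Exposing Cabals, or List Decoding the Closure-Under-Intersection Test

Claude

*Autonomous unpublished manuscript*

**Abstract**

Two satisfying assignments $x,y$ of a monotone Boolean function $f$ are *neighbors* if $f(x\wedge y)=1$. Parnas, Ron and Samorodnitsky used this relation to test monomials and monotone DNF formulae. We ask what it reveals when only a small fraction of the pairs are neighbors. Call a monomial an *approximate term* of $f$ if $f=1$ on 99% of the assignments that satisfy it. We show that every monotone $f$ has a list of $\exp\big((\log K)^{\alpha+o(1)}\big)$ approximate terms such that at most a $1/K$ fraction of the pairs are neighbors without sharing a listed term. Here $\alpha=\log_{3/2}2=1.7095\ldots$, and this exponent is optimal. If the listed monomials need only be correlated with $f$, then $\mathrm{poly}(K)$ of them suffice. Neither bound depends on the number of variables or on the density of $f$.

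## 1 Introduction

A certain senate decides by a secret rule, about which it is known only that additional support never hurts a bill. A journalist suspects that the senate is run by a few cabals, each of which can carry a bill by itself. Her source will answer just one kind of question. She may pick two winning votes at random, and ask whether the senators who said "aye" both times would have won on their own. If $\ell$ cabals run the senate, the answer is yes at least once in $\ell$ times. After many questions, she finds that the answer is yes about once in a thousand times. What is she entitled to print?

Formally, let $f:\{0,1\}^n\to\{0,1\}$ be monotone and not identically zero, and let $F_1=f^{-1}(1)$. The journalist is running the following test.

**Algorithm 1** Neighbor Test

1. *Select $x,y\in F_1$ uniformly and independently.*
2. *Accept if and only if $f(x\wedge y)=1$.*

This is the closure-under-intersection test of Parnas, Ron and Samorodnitsky [PRS01], restricted to the only pairs on which a monotone function can fail it. The accepted pairs are the *neighbors* on which their DNF tester is built.

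Denote the acceptance probability by $\nu(f)$. Then $\nu(f)=1$ exactly when $f$ is a monomial. An $\ell$-term monotone DNF has $\nu(f)\ge 1/\ell$, since with at least this probability $x$ and $y$ have the same first satisfied term.

We ask for a converse. Is acceptance always due to a short list of terms? In particular, if $\nu(f)\ge1/K$, must a single term account for a fraction of $F_1$ that depends only on $K$?

Two conventions are forced on us. First, $f$ must be monotone, since otherwise its values on strings of weight about $n/4$ say nothing about its values on typical strings. Second, terms must be allowed to err. A conjunction of many disjoint, very wide clauses has $\nu(f)$ close to 1, although all its exact terms are long. We therefore call a monotone monomial $M$ an *$\epsilon$-term* of $f$ if $\Pr[f=1\mid M=1]\ge1-\epsilon$.

### 1.1 Our Results

A list of monomials *explains* a pair $x,y$ if both strings satisfy a common monomial in the list. Let
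$$\beta=\frac{\ln(4/3)}{\ln(3/2)}=0.7095\ldots,$$
and let $\gamma>0$ be an arbitrarily small constant.

- Every monotone $f$ has a list of $\mathrm{poly}(K)$ monomials, each polynomially correlated with $f$, such that the test accepts an unexplained pair with probability at most $1/K$ (Theorem 1).
- The same guarantee holds for a list of $\epsilon$-terms of length $\exp\big(O(\log K\cdot(\log K/\epsilon)^{\beta+\gamma})\big)$ (Theorem 3). This is the main result.
- Length $\exp\big(\Omega(\log K\cdot(\log K/\epsilon)^{\beta})\big)$ is necessary (Theorem 4). Thus the exponents of both $\log K$ and $1/\epsilon$ are optimal, and a polynomial converse is false.

The main step is a statement about arbitrary sets (Theorem 2). Fix $0<p<q<1$, and suppose that $Z$ has $p$-biased measure at least $e^{-L}$. Then one can fix $L^{1+\beta(p,q)+o(1)}$ coordinates so that the upward closure of the resulting section of $Z$ has $q$-biased measure at least $0.99$. Here
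$$\beta(p,q)=\frac{\ln\frac1{1-p}}{\ln\frac{1-p}{1-q}},\qquad\text{so that }\beta=\beta(\tfrac14,\tfrac12).$$
This exponent is optimal for every $p$ and $q$.

**Techniques.** The distribution of an accepted pair is unchanged when $x_i$ and $y_i$ are exchanged. An entropy calculation turns this symmetry into Theorem 1, which removes the dependence on the density of $f$.

For Theorem 2, it does not help to look for influential variables of $Z$ itself. The set may be a union of exponentially many pieces, each with its own important variables. Instead we select a distribution on a section of $Z$ by minimizing the deficit in an entropy inequality. The minimizer may be far from a product measure, but minimality forces it to satisfy the *same* hypercontractive inequality as the product measure. No constant factor is lost in the exponents of this inequality, and this is what gives the exact value of $\beta$.

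### 1.2 Related Work

**The AND test.** Filmus, Lifshitz, Minzer and Mossel [FLMM20] showed that if $f(x\wedge y)=f(x)\wedge f(y)$ for almost all pairs, then $f$ is close to a constant or a monomial. Chase et al. [CFM+22] showed that agreement above a certain constant threshold implies correlation with a low-degree character. In both works the pairs are drawn from the whole cube, so every sparse monotone function passes. We know of no earlier study of small $\nu(f)$.

The list form of our results follows the practice in low-error PCPs [RS97]. Theorems 1 and 3 can also be read as analogues for $\wedge$ of the polynomial Freiman–Ruzsa theorem [GGMT23] and of the quasi-polynomial Bogolyubov–Ruzsa lemma [San12].

**Coalitions and juntas.** Let $f$ be monotone with $p$-biased measure $e^{-L}$. The standard way to raise its $q$-biased measure to $0.99$ combines Russo's formula with Friedgut's junta theorem [Fri98], as in [DS05]. It fixes $e^{O(L)}$ coordinates, whereas Theorem 2 fixes polynomially many. Global hypercontractivity [KLLM19] gives small restrictions that increase the measure of a sparse function of low relative influence, but does not bring that measure near 1.

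Approximations by DNF formulae under bounds on total influence appear in [KL17, LM26, FM26]. There the width is necessarily exponential in the influence parameter. Those results approximate $f$ itself, which ours do not claim to do.

The conclusion of Theorem 2 is that of a robust sunflower lemma [ALWZ21], and our repeated use of it resembles spread approximation [KZ24]. Those methods lose a factor logarithmic in the size of the sets, and so are suited to much smaller $p$.

**Ideas that we borrow.** Using hypercontractivity to discard rarely pivotal variables is the idea of Kahn, Kalai and Linial [KKL88]. The link between hypercontractivity and contraction of divergence is due to Ahlswede and Gács [AG76], and Lemma 4 is an instance of it. The duality behind Claim 8 is that of [CC09]. Minimizing an entropy functional and comparing the minimizer with its conditionings is a strategy taken from [GGMT23]. Entropy proofs of closeness to a product set appear in [EFKY16], and our coupling is of the kind used by Marton [Mar86]. The lower bound uses the dual of the tribes function [BL85].

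### 1.3 Organization

Section 2 fixes notation. Section 3 finds correlated monomials, and Section 4 proves the theorem on sections. Section 5 combines the two, and Section 6 gives the lower bound.

## 2 Preliminaries

We write $x\preceq y$ if $x_i\le y_i$ for all $i$, and $\log$ for $\log_2$. The measure $\mu_p$ sets each bit to 1 independently with probability $p$. Unless stated otherwise, probabilities refer to $\mu_{1/2}$. For $S\subseteq[n]$, possibly empty, let $M_S=\bigwedge_{i\in S}x_i$. We identify a monomial with its set of satisfying assignments.

**Definition 1 (Sections)** *For $Z\subseteq\{0,1\}^n$, $T\subseteq[n]$ and $t\in\{0,1\}^T$, let $Z_t=\{z\in\{0,1\}^{[n]\setminus T}:(t,z)\in Z\}$. Let $Z^\uparrow=\{y:y\succeq z\text{ for some }z\in Z\}$.*

**Definition 2 (Error of a List)** *For a list $\mathcal L$ of monotone monomials, $\mathrm{err}(f,\mathcal L)$ is the probability that Algorithm 1 accepts a pair not explained by $\mathcal L$.*

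**Claim 1** *For every monotone $f$ we have $\mu_{1/4}(F_1)\le\mu_{1/2}(F_1)^2$. If $f\not\equiv0$, then*
$$\mathrm{err}(f,\mathcal L)=\frac{\mu_{1/4}\big(F_1\setminus\bigcup_{M\in\mathcal L}M\big)}{\mu_{1/2}(F_1)^2}.$$

**Proof:** For uniform $x,y\in\{0,1\}^n$, the string $x\wedge y$ has distribution $\mu_{1/4}$. If it lies in $F_1$, then so do $x$ and $y$. It satisfies $M$ exactly when both $x$ and $y$ do. ■

We use $H$ for entropy, $I$ for mutual information, and $D(Q\|P)$ for Kullback–Leibler divergence. The divergence between bits with means $r$ and $s$ is $d(r\|s)$. Besides the chain rule and data processing, we need the following standard inequalities.

**Fact 2** *Let $P,Q$ be distributions on a finite set, with divergence measured in nats.*

1. *For every function $\varphi\ge0$, $\ \mathbf E_Q[\ln\varphi]\le D(Q\|P)+\ln\mathbf E_P[\varphi]$.*
2. *$d(r\|s)\ge2(r-s)^2$.*
3. *$D(Q\|P)\ge\sum_\omega\big(\sqrt{Q(\omega)}-\sqrt{P(\omega)}\big)^2$.*
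4. *If $P$ is a product measure, then the marginals satisfy $\sum_iD(Q_i\|P_i)\le D(Q\|P)$.*

In Section 3 only, information is measured in bits. Item 1 then holds with $\log$ in place of $\ln$, and the other items hold as stated.

## 3 Finding Correlated Monomials

In this section $f\not\equiv0$ is monotone, $\mu=\Pr[f=1]$, and $c_0=732$. We have not tried to optimize this constant.

**Theorem 1** *For every $K\ge1$ there is a list $\mathcal L$ of at most $K^{c_0}$ monotone monomials such that $\mathrm{err}(f,\mathcal L)\le1/K$, and every $M\in\mathcal L$ satisfies*
$$\Pr[f=M=1]\ \ge\ K^{-c_0}\max\{\Pr[f=1],\Pr[M=1]\}.$$

The monomials are found one at a time.

**Lemma 3** *If $Z\subseteq F_1$ and $\mu_{1/4}(Z)\ge\mu^2/K$, then there is a set $S\subseteq[n]$ with*
$$\mu_{1/4}(Z\cap M_S)\ge K^{-732}\mu^2\qquad\text{and}\qquad2^{-|S|}\le K^{365}\mu.$$

**Proof of Theorem 1:** Start with the empty list. While the error exceeds $1/K$, apply Lemma 3 to the part $Z$ of $F_1$ not yet covered, and add $M_S$ to the list. By Claim 1 the lemma applies, and there are at most $K^{732}$ steps. Claim 1, applied to $f\wedge M_S$, gives
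$$\Pr[f=M_S=1]\ge K^{-366}\mu\ge K^{-731}2^{-|S|}.\qquad■$$

**Proof of Lemma 3:** Let $\kappa=\log K$ and $m=\log(1/\mu)$. Select $(x,y)$ uniformly among the pairs for which $z=x\wedge y\in Z$. There are at least $4^{n-m}/K$ such pairs, and they all lie in $F_1\times F_1$. Hence
$$H(x)=H(y)\le n-m,\qquad I(x;y)\le\kappa.$$
The string $z$ has distribution $\mu_{1/4}$ conditioned on $Z$. Given $z$, the pairs $(x_i,y_i)$ are independent, and $(x_i,y_i)$ is uniform in $\{00,01,10\}$ whenever $z_i=0$.

*Most coordinates are nearly constant or nearly unbiased.* Let $\pi_i=\frac13\Pr[z_i=0\mid y_{<i}]$. Given $y_{<i}$, the pair $(x_i,y_i)$ takes each of the values $00,01,10$ with probability $\pi_i$. Let $J(\pi_i)$ be the mutual information between two bits with this distribution. Since $x_i$ and $y_i$ have the same distribution given $y_{<i}$,
$$H(x\mid y)\le\sum_iH(x_i\mid y_{\le i})=\sum_i\big(H(y_i\mid y_{<i})-\mathbf E[J(\pi_i)]\big)=H(y)-\sum_i\mathbf E[J(\pi_i)].$$
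Thus $\sum_i\mathbf E[J(\pi_i)]\le\kappa$.

Apply Fact 2(3), keeping only the outcome $00$. For $0\le\pi\le1/3$ it gives
$$J(\pi)\ge(\sqrt\pi-2\pi)^2=\frac{\pi(1-4\pi)^2}{(1+2\sqrt\pi)^2}\ge\frac{\pi(1-4\pi)^2}5.$$
If $\pi\le1/8$, it follows that $2\pi\le40J(\pi)$. If $\pi>1/8$, it follows that $1-H_2(2\pi)\le(1-4\pi)^2\le40J(\pi)$, where $H_2(s)\ge4s(1-s)$ is the binary entropy function.

Let $T(y)=\{i:\pi_i\le1/8\}$, and let $\zeta_T(x)$ be the number of zeros of $x$ in $T$. We sum the last two inequalities over $i$, using $H(y)=\sum_i\mathbf E[H_2(2\pi_i)]$, and obtain
$$\mathbf E[\zeta_{T(y)}(x)]\le40\kappa,\qquad\mathbf E|T(y)|\ge m-40\kappa.\tag{1}$$

*Choosing one set.* For a fixed set $T$, define $\lambda(T)\ge0$ by $2^{-\lambda(T)}=\mathbf E[3^{-\zeta_T(z)}]$. Each zero of $z$ is a zero of $x$ independently with probability $2/3$. Therefore
$$\mathbf E[4^{-\zeta_T(x)}]=\mathbf E[2^{-\zeta_T(z)}]\le\mathbf E[3^{-\zeta_T(z)/2}]\le2^{-\lambda(T)/2}.$$
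For each $y$, apply Fact 2(1) with $Q$ the distribution of $x$ given $y$, with $P$ the distribution of $x$, and with $\varphi=4^{-\zeta_{T(y)}}$. Averaging over $y$ gives
$$\mathbf E[\lambda(T(y))]\le4\,\mathbf E[\zeta_{T(y)}(x)]+2I(x;y)\le162\kappa.$$
By Equation (1), we can now fix a set $T$ for which $\lambda=\lambda(T)$ and $\Delta=|T|-m$ satisfy
$$2\lambda-\Delta\le364\kappa.\tag{2}$$

*Choosing one section.* Let $\omega=\max_{t\in\{0,1\}^T}\mu_{1/4}(Z_t)$. By Claim 1, $\mu_{1/4}(Z_t)\le\sqrt\omega\,\mu_{1/2}((F_1)_t)$ for every $t$. Also $\sum_t\mu_{1/2}((F_1)_t)=2^\Delta$. Hence
$$2^{-\lambda}=\frac{4^{-|T|}}{\mu_{1/4}(Z)}\sum_t\mu_{1/4}(Z_t)\le K\,2^{-\Delta}\sqrt\omega.$$
That is, $\Delta+\frac12\log\frac1\omega\le\lambda+\kappa$. Adding Equation (2) gives $\lambda+\frac12\log\frac1\omega\le365\kappa$. Both summands are nonnegative, and so
$$\sqrt\omega\ge K^{-365},\qquad2^{-\Delta}\sqrt\omega\ge K^{-366}.$$

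Let $t$ attain $\omega$, and let $S=\{i\in T:t_i=1\}$. Then $\mu_{1/4}(Z\cap M_S)\ge4^{-|T|}\omega\ge K^{-732}\mu^2$. By monotonicity and Claim 1,
$$\mu\ge2^{-|S|}\mu_{1/2}((F_1)_t)\ge2^{-|S|}\sqrt\omega\ge2^{-|S|}K^{-365}.\qquad■$$

## 4 Finding a Section with a Large Upward Closure

**Theorem 2** *For all $0<p<q<1$ and $\gamma>0$ there is a constant $C$ for which the following holds. Let $L\ge1$ and $0<\epsilon\le1/2$, and let $Z\subseteq\{0,1\}^n$ be any set with $\mu_p(Z)\ge e^{-L}$. Then there are $T\subseteq[n]$ and $t\in\{0,1\}^T$ such that*
$$|T|\le CL\,(L/\epsilon)^{\beta(p,q)+\gamma},\qquad\mu_p(Z_t)\ge e^{-CL},\qquad\mu_q\big((Z_t)^\uparrow\big)\ge1-\epsilon.$$

All constants in this section depend only on $p,q,\gamma$. Observe that $1/\beta(p,q)=\frac{\ln(1-q)}{\ln(1-p)}-1$. By continuity we can fix $p<p'<q'<q$ and $c>1$ such that
$$\frac1{c-1}\le\beta(p,q)+\gamma\qquad\text{and}\qquad c<\frac1\theta,\quad\text{where }\theta=\frac{\ln(1-p')}{\ln(1-q')}.$$

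**Definition 3 (Reference Measure)** *Let $P$ be the following distribution on triples of strings $z\preceq x\preceq w$. For each coordinate $i$, select $U_i\in[0,1]$ uniformly and independently. Let $z_i,x_i,w_i$ be the indicators of $U_i\le p$, $U_i\le p'$ and $U_i\le q'$, respectively. Write $\xi_i=(z_i,x_i,w_i)$.*

Under $P$, the strings $z$ and $w$ are independent given $x$. Every distribution $Q$ below is supported within the support of $P$, on some set of coordinates. We write $D(Q)$, $D(Q_x)$ and $D(Q_w)$ for the divergences of $Q$ and of its marginals from the corresponding distributions under $P$.

The proof of Theorem 2 rests on three lemmas, proved in Subsections 4.1–4.3. The first concerns a single coordinate.

**Lemma 4** *There are constants $a,b\in(0,1)$ and $0<\sigma\le a$, with $a\ge c(1-b)$, such that every distribution $Q$ on one coordinate satisfies*
$$aD(Q_x)+bD(Q_w)\le(1-\sigma)D(Q).$$

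**Definition 4** *For a distribution $Q$ on any set of coordinates, its* deficit *is*
$$\Phi(Q)=D(Q)-aD(Q_x)-bD(Q_w).$$
*Let $e_i(x)=D\big(Q(\xi_i\mid x)\,\|\,P(\xi_i\mid x_i)\big)$. The* weight *of coordinate $i$ is $e_i=\mathbf E_Q[e_i(x)]$.*

The second lemma says that conditioning on a coordinate reduces the deficit in proportion to its weight.

**Lemma 5** *Every $Q$ satisfies $\Phi(Q)\ge\sigma D(Q)\ge\sigma\sum_ie_i$. Moreover, if $Q^{\xi_i}$ is the distribution of the other coordinates given $\xi_i$, then*
$$\mathbf E_Q[\Phi(Q^{\xi_i})]\le\Phi(Q)-\sigma e_i.$$

The third says that, for a minimizer, coordinates of small weight can be ignored.

**Lemma 6** *Suppose that $Q$ minimizes $\Phi$ among the distributions under which $z$ always lies in a given nonempty set $Y$. Then $\mu_q(Y^\uparrow)\ge1-C_1\sum_ie_i^{\,c}$ for a constant $C_1$.*

**Proof of Theorem 2:** Let $\delta>0$. Consider all triples $(T,t,Q)$, where $t\in\{0,1\}^T$ and $Q$ is a distribution on the coordinates outside $T$ under which $z$ always lies in $Z_t$. By compactness, some triple minimizes
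$$\delta|T|+\Phi(Q).$$
One candidate is $T=\emptyset$ with $Q=P(\cdot\mid z\in Z)$, and its value is at most $\ln(1/\mu_p(Z))\le L$. By Lemma 5, the minimizer therefore satisfies
$$|T|\le L/\delta,\qquad\sum_ie_i\le D(Q)\le L/\sigma.$$
Fact 2(1), applied to the indicator of $z\in Z_t$, gives $\mu_p(Z_t)\ge e^{-L/\sigma}$.

Let $i\notin T$. Each value of $\xi_i$ with positive probability yields another candidate: add $i$ to $T$, set $t_i=z_i$, and use $Q^{\xi_i}$. By Lemma 5, this changes the objective by at most $\delta-\sigma e_i$ on average. Minimality implies that $e_i\le\delta/\sigma$.

Lemma 6, with $Y=Z_t$, now gives
$$1-\mu_q\big((Z_t)^\uparrow\big)\le C_1(\delta/\sigma)^{c-1}L/\sigma.$$
This is at most $\epsilon$ when $\delta$ is a sufficiently small constant times $(\epsilon/L)^{1/(c-1)}$. For this $\delta$ we have $|T|=O\big(L(L/\epsilon)^{1/(c-1)}\big)$, as required. ■

### 4.1 Analysis of a Single Coordinate

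Let $\rho=p'/q'$. The following claim is the source of the exponent.

**Claim 7** *For every $r\in[0,1]$, $\ d(\rho r\|p')\le\theta\,d(r\|q')$.*

**Proof:** Let $g(r)=\theta\,d(r\|q')-d(\rho r\|p')$. Then $g(0)=g(q')=g'(q')=0$, and
$$g''(r)=\frac{\theta-\rho+\rho(1-\theta)r}{r(1-r)(1-\rho r)}.$$
The numerator increases with $r$. So for some $r_0\in[0,1]$, the function $g$ is strictly concave on $[0,r_0]$ and convex on $[r_0,1]$.

If $r_0\ge q'$, then $g(0)$ lies strictly below the tangent at $q'$, contradicting $g(0)=0$. Hence $r_0<q'$. On $[r_0,1]$, the function lies above this tangent and is nonnegative. On $[0,r_0]$, it is concave and nonnegative at both endpoints, so it is nonnegative there too. ■

**Proof of Lemma 4:** Fix $c'>c$ and $\tau>0$ with $(1+\tau)^2c'\theta\le1$. We first show that there is a constant $R_0$ such that
$$d(s\|p')\le(1+\tau)^2d(s'\|p')+R_0(s-s')^2\qquad\text{for all }s,s'\in[0,1].\tag{3}$$
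The function $\psi(s)=d(s\|p')/(s-p')^2$ extends to a continuous positive function on $[0,1]$. Hence $\psi(s)\le(1+\tau)\psi(s')$ whenever $|s-s'|$ is below some positive constant. In that case Equation (3) follows from
$$(s-p')^2\le(1+\tau)(s'-p')^2+(1+1/\tau)(s-s')^2.$$
Otherwise it holds for large $R_0$, because its left side is bounded.

Let $r=Q(w=1)$ and $s=Q(x=1)$. By the chain rule, data processing and Fact 2(2),
$$D(Q)-D(Q_w)\ge r\,d(s/r\,\|\,\rho)\ge2(s-\rho r)^2.$$
(If $r=0$ then $s=0$, and the resulting bound is trivial.) Apply Equation (3) with $s'=\rho r$, and then Claim 7. For a constant $R>c'$ we get
$$c'D(Q_x)\le D(Q_w)+R\big(D(Q)-D(Q_w)\big).$$
Equivalently, $\frac{c'}RD(Q_x)+(1-\frac1R)D(Q_w)\le D(Q)$.

Set $a=(1-\sigma)c'/R$ and $b=(1-\sigma)(1-1/R)$. As $\sigma\to0$, the ratio $a/(1-b)$ tends to $c'>c$. So every sufficiently small $\sigma>0$ is suitable. ■

### 4.2 Analysis of Conditioning

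**Proof of Lemma 5:** Let $Q_i$ be the distribution of $\xi_i$, and let $x_{-i}$ denote $x$ without coordinate $i$. Since $P$ is a product measure, the chain rule gives
$$D(Q)=D(Q_i)+\mathbf E[D(Q^{\xi_i})],$$
$$D(Q_x)=D((Q_i)_x)+\mathbf E[D((Q^{\xi_i})_x)]-I(\xi_i;x_{-i}\mid x_i),$$
and the analogous identity for $w$. Therefore
$$\Phi(Q)=\Phi(Q_i)+\mathbf E[\Phi(Q^{\xi_i})]+aI(\xi_i;x_{-i}\mid x_i)+bI(\xi_i;w_{-i}\mid w_i).\tag{4}$$

By Lemma 4, $\Phi(Q_i)\ge\sigma D(Q_i)$. Induction on the number of coordinates gives $\Phi(Q)\ge\sigma D(Q)$. Since $P(\cdot\mid x)$ is a product measure, Fact 2(4) gives $\sum_ie_i\le D(Q)-D(Q_x)\le D(Q)$.

Finally,
$$e_i=D(Q_i)-D((Q_i)_x)+I(\xi_i;x_{-i}\mid x_i).$$
As $\sigma\le a$, we have $\sigma e_i\le\Phi(Q_i)+aI(\xi_i;x_{-i}\mid x_i)$. The last assertion of the lemma now follows from Equation (4). ■

### 4.3 Analysis of a Minimizer

Let $Q$ and $Y$ be as in Lemma 6. Let $u(x)=Q(x)/P(x)$ and $v(w)=Q(w)/P(w)$ be the densities of the two marginals. For any probability densities $\tilde u,\tilde v$ with respect to $P_x,P_w$, define
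$$\Lambda(\tilde u,\tilde v)=\mathbf E_P\big[1_Y(z)\,\tilde u(x)^a\,\tilde v(w)^b\big].$$
We begin by showing that $Q$ is hypercontractive.

**Claim 8** *The pair $(u,v)$ maximizes $\Lambda$, and $Q=1_Y(z)u(x)^av(w)^bP/\Lambda(u,v)$. Consequently, for all sets $A$ and $B$,*
$$Q(x\in A,\ w\in B)\le Q(x\in A)^a\,Q(w\in B)^b.\tag{5}$$

**Proof:** Suppose that $\Lambda(\tilde u,\tilde v)>0$, and let $\tilde Q=1_Y\tilde u^a\tilde v^bP/\Lambda(\tilde u,\tilde v)$. By Fact 2(1),
$$D(\tilde Q)+\ln\Lambda(\tilde u,\tilde v)=a\,\mathbf E_{\tilde Q}[\ln\tilde u]+b\,\mathbf E_{\tilde Q}[\ln\tilde v]\le aD(\tilde Q_x)+bD(\tilde Q_w).$$
Together with the minimality of $Q$, this gives
$$\Phi(Q)\le\Phi(\tilde Q)\le-\ln\Lambda(\tilde u,\tilde v).$$

Now take $(\tilde u,\tilde v)=(u,v)$. The support of $\tilde Q$ then contains that of $Q$, and substitution gives $\Phi(Q)=D(Q\|\tilde Q)-\ln\Lambda(u,v)$. Hence $Q=\tilde Q$ and $\Phi(Q)=-\ln\Lambda(u,v)$, so $(u,v)$ is a maximizer.

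Equation (5) is trivial if its right side is zero. Otherwise it is the inequality $\Lambda(\tilde u,\tilde v)\le\Lambda(u,v)$ for $\tilde u=u1_A/Q(x\in A)$ and $\tilde v=v1_B/Q(w\in B)$. ■

Define
$$h(x)=P(z\in Y\mid x),\qquad k(x)=\mathbf E_P[v(w)^b\mid x],$$
$$\phi(x)=h(x)u(x)^a,\qquad G(w)=\mathbf E_P[\phi(x)\mid w].$$
Then $\Lambda(\tilde u,v)=\mathbf E_P[\tilde u^ahk]$ and $\Lambda(u,\tilde v)=\mathbf E_P[\tilde v^bG]$. By Claim 8 and the equality case of Hölder's inequality, we have on the whole cube
$$u\propto(hk)^{1/(1-a)},\qquad\phi\propto h^{1/(1-a)}k^{a/(1-a)},\qquad v\propto G^{1/(1-b)}.\tag{6}$$

Define $\eta\in(0,1)$ by $(1-\eta)^{2/(1-b)}=q'/q$. When a coordinate $i$ is fixed, we write $x^-$ and $x^+$ for $x$ with this coordinate set to 0 and to 1, and similarly for $w$.

**Definition 5 (Pivotal Sets)** *Let*
$$A_i=\{x:\phi(x^-)<(1-\eta)\phi(x)\},\qquad B_i=\{w:G(w^-)<(1-\eta)^2G(w)\}.$$

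Every string in $A_i$ or $B_i$ has a 1 in coordinate $i$. We bound the probability of $A_i$ by the weight of $i$, and then show that $B_i$ is much less likely.

**Claim 9** *$Q(x\in A_i)=O(e_i)$.*

**Proof:** Define $\chi\in(0,1)$ by $\chi^{(1+a)/(1-a)}=1-\eta$. If $x\in A_i$, then $h(x),k(x)>0$. By Equation (6), one of the following cases holds.

*Case 1: $h(x^-)<\chi h(x)$.* Under $P$, the distribution of $z$ given $x$ and $z_i=0$ is its distribution given $x^-$. By Claim 8,
$$Q(z_i=0\mid x)=\Big(1-\frac p{p'}\Big)\frac{h(x^-)}{h(x)}<\chi\Big(1-\frac p{p'}\Big).$$
The corresponding probability under $P$ is $1-p/p'$. By Fact 2(2), $e_i(x)$ is at least a positive constant. By Markov's inequality, the strings in this case have total probability $O(e_i)$.

*Case 2: $h(x^-)\ge\chi h(x)$ and $k(x^-)<\chi k(x)$.* Let $s=P(w_i=1\mid x_i=0)$, a positive constant. Under $P$, the distribution of $w$ given $x^-$ and $w_i=1$ is its distribution given $x$. Hence $k(x^-)\ge s\,k(x)$, and Equation (6) gives
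$$Q(x^-)\ge\frac{1-p'}{p'}(\chi s)^{1/(1-a)}Q(x).$$
Furthermore,
$$Q(w_i=1\mid x^-)=\frac{s\,k(x)}{k(x^-)}>\frac s\chi,$$
so $e_i(x^-)$ is at least a positive constant. The strings $x^-$ arising in this case therefore have total probability $O(e_i)$. The map $x\mapsto x^-$ is injective on $A_i$ and $Q(x)=O(Q(x^-))$, so the same holds for the strings $x$. ■

**Claim 10** *$Q(w\in B_i)\le\eta^{-1/(1-b)}\,Q(x\in A_i)^c$.*

**Proof:** Fix $w\in B_i$, so that $G(w)>0$. If $x$ has distribution $P(\cdot\mid w)$, then $x^-$ has distribution $P(\cdot\mid w^-)$. By Claim 8, $Q(x\mid w)=\phi(x)P(x\mid w)/G(w)$. Thus
$$(1-\eta)^2G(w)>G(w^-)=\mathbf E_P[\phi(x^-)\mid w]\ge(1-\eta)\,G(w)\,Q(x\notin A_i\mid w).$$
It follows that $Q(x\in A_i\mid w)>\eta$. By Equation (5),
$$\eta\,Q(w\in B_i)\le Q(x\in A_i)^a\,Q(w\in B_i)^b.$$
The claim follows because $a/(1-b)\ge c$. ■

**Proof of Lemma 6:** Let $w$ have distribution $Q_w$, and put
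$$r_i=Q(w_i=1\mid w_{-i})=\frac{q'v(w^+)}{q'v(w^+)+(1-q')v(w^-)}.$$
If $w^+\notin B_i$, then Equation (6) and the choice of $\eta$ give $v(w^-)\ge(q'/q)v(w^+)$, and so $r_i\le q$. Hence
$$\mathbf E[\max(r_i-q,0)]\le\mathbf E[r_i\cdot1_{B_i}(w^+)]=Q(w\in B_i).$$
By convexity, the same bound holds with $r_i$ replaced by $\bar r_i=\mathbf E[r_i\mid w_{<i}]=Q(w_i=1\mid w_{<i})$.

Now generate $w$ together with a string $y$, one coordinate at a time, from independent uniform $U_i\in[0,1]$. Let $w_i$ be the indicator of $U_i\le\bar r_i$, and let $y_i$ be the indicator of $U_i\le q$. Then $w$ has distribution $Q_w$, and $y$ has distribution $\mu_q$. By Claims 9 and 10,
$$\Pr[w\not\preceq y]\le\sum_i\mathbf E[\max(\bar r_i-q,0)]\le\sum_iQ(w\in B_i)\le C_1\sum_ie_i^{\,c}.$$
Every string in the support of $Q_w$ lies in $Y^\uparrow$. So $y\in Y^\uparrow$ whenever $w\preceq y$. ■

## 5 Finding Approximate Terms

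**Theorem 3** *For every $\gamma>0$ there is a constant $C$ for which the following holds. Let $f\not\equiv0$ be monotone, $K\ge2$ and $0<\epsilon\le1/2$. Then there is a list $\mathcal L$ of $\epsilon$-terms of $f$ with $\mathrm{err}(f,\mathcal L)\le1/K$ and*
$$|\mathcal L|\le\ell:=\exp\big(C\log K\cdot(\log K/\epsilon)^{\beta+\gamma}\big).$$
*In particular, if $\nu(f)\ge2/K$, then $f$ has an $\epsilon$-term $M$ with $\Pr[M=1]\ge\Pr[f=1]/\sqrt{K\ell}$.*

We first obtain a list whose error is small in absolute terms.

**Lemma 11** *Let $g$ be monotone and $L\ge1$. There are at most $\exp\big(O(L(L/\epsilon)^{\beta+\gamma})\big)$ $\epsilon$-terms of $g$ that cover all of $g^{-1}(1)$, except for a set of $\mu_{1/4}$-measure less than $e^{-L}$.*

**Proof:** Let $Z$ be the part of $g^{-1}(1)$ not yet covered. While $\mu_{1/4}(Z)\ge e^{-L}$, apply Theorem 2 with $p=1/4$ and $q=1/2$. Add $M_S$ to the list, where $S=\{i\in T:t_i=1\}$.

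Suppose that $x$ satisfies $M_S$ and that its restriction to $[n]\setminus T$ lies in $(Z_t)^\uparrow$. Then $x$ lies above a member of $Z$, so $g(x)=1$. Hence $M_S$ is an $\epsilon$-term of $g$.

This term covers new measure at least $4^{-|T|}\mu_{1/4}(Z_t)\ge\exp\big(-O(L(L/\epsilon)^{\beta+\gamma})\big)$, which bounds the number of steps. ■

**Proof of Theorem 3:** Let $\mu=\Pr[f=1]$, and apply Theorem 1 with $2K$ in place of $K$. We obtain at most $(2K)^{c_0}$ monomials $M_S$, each with $2^{-|S|}\le(2K)^{c_0}\mu$.

For each of them, let $f_S$ be $f$ with the variables in $S$ set to 1. Apply Lemma 11 to $f_S$ with $L=(3c_0+1)\ln(2K)$. For every resulting $\epsilon$-term $M$ of $f_S$, put $M_S\wedge M$ in $\mathcal L$. This is an $\epsilon$-term of $f$. Since $L=O(\log K)$, the list has the stated length.

The part of $F_1$ not covered by $\mathcal L$ has $\mu_{1/4}$-measure at most
$$\frac{\mu^2}{2K}+\sum_S4^{-|S|}e^{-L}\le\frac{\mu^2}{2K}+(2K)^{3c_0}\mu^2e^{-L}=\frac{\mu^2}K.$$
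By Claim 1, $\mathrm{err}(f,\mathcal L)\le1/K$.

If $\nu(f)\ge2/K$, then any list with error at most $1/K$ explains the selected pair with probability at least $1/K$. Therefore
$$\sum_{M\in\mathcal L}\Pr[M=1]^2\ge\mu^2/K,\tag{7}$$
and the last assertion follows. ■

## 6 The Exponent Is Optimal

**Theorem 4** *There are constants $c_1>0$ and $K_0$ for which the following holds. For all $K\ge K_0$ and $0<\epsilon\le1/2$, there is a monotone $f$ such that every list $\mathcal L$ of $\epsilon$-terms with $\mathrm{err}(f,\mathcal L)\le1/K$ has*
$$|\mathcal L|\ge\exp\big(c_1\log K\cdot(\log K/\epsilon)^\beta\big).$$

We give the construction for general $p$ and $q$. It then also shows that the exponent in Theorem 2 is optimal, because for $Z=F_1$ the conclusion of that theorem implies $\mu_q(F_1\mid M_T)\ge1-\epsilon$.

**Lemma 12** *Fix $0<p<q<1$. For all sufficiently large $L$ and all $0<\epsilon\le1/2$, there is a monotone $f$ with $\mu_p(F_1)\ge e^{-L}$ and $\mu_q(F_1)\ge e^{-4/q}$, such that $\mu_q(F_1\mid M_S)\ge1-\epsilon$ implies $|S|=\Omega\big(L(L/\epsilon)^{\beta(p,q)}\big)$.*

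**Proof:** Let $R=(1-p)/(1-q)$, so that $R^{1+\beta(p,q)}=1/(1-q)$. Let $k$ be the largest integer with $R^k\le pL/(8\epsilon)$. For large $L$ we have $k\ge1$, and
$$4\epsilon(1-q)^{-k}\ge4\epsilon\Big(\frac{pL}{8R\epsilon}\Big)^{1+\beta(p,q)}=\Omega\big(L(L/\epsilon)^{\beta(p,q)}\big).$$
Let $N=\lceil4\epsilon(1-q)^{-k}\rceil$. For large $L$, $N\le8\epsilon(1-q)^{-k}$.

Take $f$ to be the conjunction of $N$ disjoint clauses, each the disjunction of $k$ variables. Using $\ln(1-s)\ge-s/(1-s)$, we get
$$\mu_p(F_1)\ge e^{-N(1-p)^k/p}\ge e^{-8\epsilon R^k/p}\ge e^{-L},\qquad\mu_q(F_1)\ge e^{-N(1-q)^k/q}\ge e^{-4/q}.$$
If $|S|\le N/2$, then $S$ misses at least $N/2$ clauses. In that case
$$\mu_q(F_1\mid M_S)\le e^{-N(1-q)^k/2}\le e^{-2\epsilon}<1-\epsilon.\qquad■$$

**Proof of Theorem 4:** Apply Lemma 12 with $p=1/4$, $q=1/2$ and $L=\ln(K/2)$. Then $\nu(f)\ge\mu_{1/4}(F_1)\ge2/K$ and $\Pr[f=1]\ge e^{-8}$. Every $\epsilon$-term has at least $s=\Omega\big(L(L/\epsilon)^\beta\big)$ variables. By Equation (7), $|\mathcal L|\ge4^se^{-16}/K$. Since $s=\Omega((\log K)^{1+\beta})$, this is at least $2^s$ for large $K$. ■

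## Further Research

- Can the loss of $\gamma$ in the exponents of Theorems 2 and 3 be removed, so that the bounds match Lemma 12 up to constants?
- Each term in Theorem 3 errs on at most an $\epsilon$ fraction of its own assignments, but these errors may accumulate in the disjunction. Suppose that almost every $x\in F_1$ is a neighbor of at least a $1/K$ fraction of $F_1$. Is $f$ then close to a monotone DNF with quasi-polynomially many terms?
- For a general function, call $x$ and $y$ neighbors if the subcube that they span lies in $F_1$. For monotone functions this is the relation studied here. Does Theorem 3 extend to general terms, with the same exponent?
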